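\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{\bf Sharp Limits of Posterior Consistency for Sparse Latent Feature Models with Many Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Indian buffet process (IBP) and its phylogenetic version (pIBP) are standard priors for a binary feature matrix $Z$. Li, Zhou, Tsui, Wei and Ji gave a sample size that suffices for their posteriors to recover $ZZ^T$ in the sparse linear Gaussian model with unit variances. We determine, up to constants, the worst-case sample size required when there are polynomially many features. Suppose that $p$ objects share at most $K$ features, with at most $s\ge4$ objects per feature and at most $q\ge6$ features per object, and that $qp^\delta\le K\le p/s$ for a fixed $\delta>0$. With a Gamma$(1,1)$ hyperprior, the threshold is $q^2K\{s+\min(s,q)\log p\}$ for the IBP. Among trees whose leaf edges are bounded below, none does better, and the worst needs $q^2sK\log p$. For $s=4$, $q=6$ and $K=\lfloor p/4\rfloor$, every such tree needs order $p\log p$ observations, so the known sufficient condition is sharp, although a rounding estimator needs only $O(\log p)$. Below that threshold the posterior can miss a constant fraction of the features of an identifiable matrix. We also show that every prior with an exchangeable feature probability function needs at least order $q^2K$ observations. For fixed $s$ and $q$, the IBP with mass parameter one attains this bound.
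\end{abstract}

\section{Introduction}

A latent feature model describes $n$ observations of $p$ objects through a binary matrix $Z$, whose columns record which objects carry each feature. In the linear Gaussian version, the law of the data depends on $Z$ through the similarity matrix $S=ZZ^T$. Common priors for $Z$ are the Indian buffet process (IBP; see \citealp{gg}) and the phylogenetic Indian buffet process (pIBP; \citealp{mgj}), in which a tree relates the objects.

The frequentist study of these posteriors began with \citet{cgz}, who proved contraction rates and asked whether the two priors are rate optimal. \citet{li} considered a true matrix $Z^*$ with $K$ columns, each having at most $s=o(p)$ ones. They proved that the posterior of $S$ contracts around the truth $S^*$ in spectral norm at rate
\begin{equation}\label{eq:li}
\epsilon_n=\sqrt{\frac{\max\{p,\ sK\log(p+1)\}}{n}}\ \max\{1,\|S^*\|\},
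\qquad\text{provided that }\epsilon_n\to0 .
\end{equation}
They asked whether this can be improved, whether $p\gg n$ can be allowed, and how well $Z^*$ itself can be estimated.

Other work addresses neighboring problems. \citet{pati} and \citet{ohn} study sparse factor models with continuous loadings. \citet{slawski} and \citet{suzuki} study uniqueness of factorizations with one binary factor. \citet{gu} recover binary features by a spectral method, assuming that each feature has an object carrying no other. \citet{mh} show that Pitman--Yor mixtures are inconsistent for the number of components. We know of no earlier lower bound that matches a sufficient sample size for the posteriors considered here.

We give matching bounds when $K$ is at least a small power of $p$. Let $q$ bound the number of features per object, as in Corollary 1 of \citet{li}. Assume that $s\ge4$, $q\ge6$ and $qp^\delta\le K\le p/s$, and that the leaf edges of the tree are bounded below. The sample size needed for uniform posterior consistency then has the following order. The word ``mixture'' refers to the Gamma$(1,1)$ hyperprior used by \citet{cgz} and \citet{li}, and EFPF stands for exchangeable feature probability function.

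\begin{center}
\begin{tabular}{|l|l|}
\hline
Prior & Order of the required sample size\\
\hline
IBP mixture & $q^2K\{s+\min(s,q)\log p\}$\\
pIBP mixture, worst tree & $q^2sK\log p$\\
pIBP mixture, any tree & between the two lines above\\
any prior with an EFPF & at least $q^2K$\\
IBP with $\alpha=1$, for fixed $s$ and $q$ & $K$\\
\hline
\end{tabular}
\end{center}

Thus, as a condition for consistency in this range, \eqref{eq:li} does not need its term $p$, but it does need its term $sK\log p$. The data are not the obstacle, since rounding the sample covariance matrix recovers $S^*$ from $O(q^2\log p)$ observations.

The lower bounds come from a rigidity of binary factorizations. We construct matrices $S^*$ with exactly one factorization $ZZ^T$, such that a change in at most nine entries permits very different factorizations with exponentially more prior mass. Each observation carries only $O(q^{-2})$ information about those entries, so the prior prevails until $n$ is large.

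Section~\ref{sec:frame} sets up the model and the priors. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} describes the examples, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the supplement, which follows the references.

\section{Notation and Probability Framework}\label{sec:frame}

\subsection{Notation}

Limits are taken as $p\to\infty$. The integers $n,K,s,q$ and the prior may depend on $p$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the fixed numbers $\delta$ and $\eta_0$ below, and may change from line to line. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

A \emph{feature} is a nonempty set $a\subseteq\{1,\dots,p\}$. We ignore column order and regard $Z$ as a multiset of $|Z|$ features, in which $a$ has multiplicity $\nu_a$. Sums and products over $a\in Z$ count multiplicity. With $J(a)=\one_a\one_a^T$, where $\one_a$ is the indicator vector,
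\[
S=S(Z)=ZZ^T=\sum_{a\in Z}J(a).
\]
We call $Z$ \emph{identifiable} if no other multiset, of any size or sparsity, has the same similarity matrix.

\subsection{Latent Feature Model}

We use the model of \citet{li}, with the Gaussian loadings integrated out. The data $X=(x_1,\dots,x_n)$ are independent vectors with
\[
x_i\sim N_p(0,\Sigma),\qquad \Sigma=I_p+S(Z).
\]
Write $f_S$ for the density of one observation, $P_Z$ and $E_Z$ for probability and expectation, and $\hat\Sigma=n^{-1}\sum_ix_ix_i^T$. Stars mark true values. We measure closeness of two similarity matrices by
\[
\chi(S^*,S')=\int f_{S^*}^2/f_{S'} .
\]

\subsection{Prior Distributions}

Fix $\eta_0\in(0,1/2]$. A rooted tree with the $p$ objects as leaves is \emph{admissible} if every leaf is at distance $1$ from the root and every leaf edge has length at least $\eta_0$. This is the assumption of \citet{li}. The total edge length $\ell$ lies in $[\eta_0p,p]$.

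For $\gamma>0$, mark each edge of length $t$ independently with probability $1-e^{-\gamma t}$. Let $P_\gamma(a)$ be the probability that $a$ is the set of leaves lying below a marked edge, and put
\[
\lambda(a)=\int_0^\infty P_\gamma(a)\,\frac{d\gamma}{e^\gamma-1},\qquad
\lambda(Z)=\prod_{a\in Z}\lambda(a),\qquad h=1+\sum_{a\ne\emptyset}\lambda(a).
\]
Since $P_\gamma(\emptyset)=e^{-\gamma\ell}\ge e^{-\gamma p}$, we have $1\le h\le2+\log p$. Under the pIBP with mass parameter $\alpha$, the $\nu_a$ are independent Poisson variables with means $\alpha\lambda(a)$. This is Equation (3) of \citet{li}, summed over column orders. Taking $\alpha\sim\mathrm{Gamma}(1,1)$ gives the \emph{pIBP mixture}
\begin{equation}\label{eq:pmf}
\Pi(Z)=\frac{|Z|!}{\prod_a\nu_a!}\;h^{-|Z|-1}\,\lambda(Z).
\end{equation}

Two trees will be extremal. The star tree gives the IBP, for which $\lambda(a)=1/\{m\binom pm\}$ with $m=|a|$. The \emph{triple tree} groups the objects into $\lfloor p/3\rfloor$ clades of three. Each clade has one internal vertex, joined to the root and to its three leaves by edges of length $1/2$. The at most two leftover objects are joined directly to the root.

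A prior has an \emph{exchangeable feature probability function} (EFPF; \citealp{bpj}) if
\begin{equation}\label{eq:efpf}
\Pi(Z)=\frac{|Z|!}{\prod_a\nu_a!}\;g\bigl(|a|:a\in Z\bigr)
\end{equation}
for a symmetric function $g$ of the feature sizes. Examples are the IBP with any hyperprior on $\alpha$ and the Gibbs-type processes of \citet{hr}. We allow $g$ to depend on $n,p,K,s$ and $q$.

\section{Sample Size Thresholds under the Sparsity Condition}\label{sec:main}

We first specify the class of true matrices.

\begin{definition}[\textbf{Sparsity with Many Features}]
Let $\cZ=\cZ(p,K,s,q)$ consist of all $Z$ with at most $K$ features, such that each feature has at most $s$ objects and each object has at most $q$ features. We assume that, for a fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:reg}
s\ge4,\qquad q\ge6,\qquad qp^\delta\le K\le p/s .
\end{equation}
We write $r=\min(s,q)$.
\end{definition}

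Condition \eqref{eq:reg} implies the sparsity condition $s/p\to0$ of \citet{li}. It also implies $q=o(K)$ and $p/s\ge p^\delta$.

Similarity matrices have integer entries, so $S\ne S^*$ forces $\|S-S^*\|\ge1$. Contraction at any rate tending to zero, in spectral or Frobenius norm, is therefore the same as $\Pi(S=S^*\mid X)\to1$. What can be improved in \eqref{eq:li} is the sample size at which this happens.

\begin{definition}[\textbf{Threshold}]
Let $\err_n=\sup_{Z^*\in\cZ}E_{Z^*}\Pi(S\ne S^*\mid X)$. A prior has \emph{threshold} $n_0=n_0(p)$ if there are $c,C>0$ such that $\err_n\to1$ whenever $n\le cn_0$, and $\err_n\to0$ whenever $n\ge Cn_0$.
\end{definition}

The next lemma is the main step in the lower bounds. It finds statistically close similarity matrices with very different prior masses.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:reg}, and consider one of the following cases:
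\begin{enumerate}
\item[(a)] $\Pi$ is the pIBP mixture on any admissible tree, and $G=K(s+r\log p)$;
\item[(b)] $\Pi$ is the pIBP mixture on the triple tree, and $G=sK\log p$;
\item[(c)] $\Pi$ is any prior with an EFPF, and $G=K$.
\end{enumerate}
For large $p$ there are an identifiable $Z^*\in\cZ$ and a similarity matrix $S'$ such that
\[
\chi(S^*,S')\le e^{C/q^2},\qquad \Pi(S=S')\ge e^{cG}\,\Pi(S=S^*).
\]
In cases (a) and (b), the features of $Z^*$ are distinct.
\end{lemma}

Our two main theorems give the lower bounds and the matching upper bounds.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:reg}. There is $c>0$ such that, in each case of Lemma~\ref{lem:key} and for the identifiable $Z^*\in\cZ$ given there,
\[
E_{Z^*}\Pi(S=S^*\mid X)\to0\qquad\text{whenever } n\le cq^2G .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:reg}. There is $C>0$ such that $\err_n\to0$ in each of the following cases:
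\begin{enumerate}
\item[(a)] $\Pi$ is the IBP mixture, and $n\ge Cq^2K(s+r\log p)$;
\item[(b)] $\Pi$ is the pIBP mixture on any admissible tree, and $n\ge Cq^2sK\log p$;
\item[(c)] $\Pi$ is the IBP with $\alpha=1$, the numbers $s$ and $q$ are fixed, and $n\ge CK$. Here $C$ may also depend on $s$ and $q$.
\end{enumerate}
\end{theorem}

Hence the IBP mixture has threshold $q^2K(s+r\log p)$, and the pIBP mixture on the triple tree has threshold $q^2sK\log p$. They differ by a factor of order $\log p$ when $q$ is fixed and $s\ge\log p$. For bounded $s$ all admissible trees have the same threshold, and the failure below it can affect much of the feature matrix.

\begin{corollary}\label{cor}
Let $s=4$, $q=6$ and $K=\lfloor p/4\rfloor$. On every admissible tree, the pIBP mixture has threshold $p\log p$. Moreover, there are $c>0$ and an identifiable $Z^*\in\cZ$ such that, whenever $n\le cp\log p$,
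\[
E_{Z^*}\Pi\bigl(\text{at least $cp$ features of $Z^*$ are absent from $Z$}\mid X\bigr)\to1 .
\]
\end{corollary}

\begin{remark}
In Corollary~\ref{cor} we have $\|S^*\|\le sq=24$, so $\epsilon_n$ in \eqref{eq:li} stays bounded at $n=\lfloor cp\log p\rfloor$. The hypothesis $\epsilon_n\to0$ thus has the right order on every admissible tree. It is also sharp for growing $s$ and $q$. Take the triple tree, with $p=sK$ and $q\ge s$ in \eqref{eq:reg}. The example for case (b) has row sums of $S^*$ at most $6q$, so $\epsilon_n$ is again bounded at a sample size where consistency fails.
\end{remark}

\begin{remark}
Remark 2 of \citet{li} shows that $n\gg p(\log p)^2$ suffices when $q$ is fixed, $s=O(\log p)$ and $sK\log p=O(p)$. At the edge of this range, $s\asymp\log p$ and $K\asymp p/(\log p)^2$. For $q\ge6$, our thresholds there are $p/\log p$ for the IBP mixture and $p$ for the worst tree. Their requirement can therefore be lowered by factors of order $(\log p)^3$ and $(\log p)^2$ respectively, and no further. With fewer features $p$ can greatly exceed $n$: for fixed $s,q$ and $K\asymp\sqrt p$, the threshold is $\sqrt p\log p$.
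\end{remark}

\begin{remark}
Round each entry of $\hat\Sigma-I_p$ to the nearest integer. By \eqref{eq:bern} below and a union bound, the result equals $S^*$ with probability at least $1-2p^2e^{-cn/q^2}$ for every $Z^*\in\cZ$. This is the usual entrywise argument \citep{bl}. So $O(q^2\log p)$ observations determine $S^*$, and they determine $Z^*$ when it is identifiable. In Corollary~\ref{cor} the posterior needs exponentially more.
\end{remark}

\section{Examples}\label{sec:ex}

This section defines the matrices in Lemma~\ref{lem:key}. To \emph{pad} an object $u$ is to add $q-2$ features $\{u,u'\}$, each with its own new object $u'$. Padding makes changes at $u$ hard to detect, and it produces the factor $q^2$.

\subsection{Locking a Trade}\label{sec:lock}

Borrowing a term from design theory \citep{hedayat}, we call a pair $(A_0,B_0)$ of multisets a \emph{trade} if $S(A_0)=S(B_0)$. A prior may strongly prefer $B_0$ to $A_0$, but this alone does not affect inference on $S$. We embed many copies of a trade in an identifiable matrix, so that one small change in $S$ makes all of them available.

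Let $(A,B)$ be the union of $b\ge2$ copies of $(A_0,B_0)$ on disjoint sets of objects. List $A$ as $a_1,\dots,a_L$ by cycling through the copies, so that $a_i\cap a_{i+1}=\emptyset$. Take disjoint triples $Q_1,\dots,Q_{L+1}$ of new objects, and pad the three objects of $Q_1$. The \emph{locked matrix} $Z^*$ consists of the padding and the features
\begin{equation}\label{eq:lock}
\{u\}\cup Q_{i+1},\qquad \{u\}\cup a_i\qquad(u\in Q_i,\ 1\le i\le L).
\end{equation}
The \emph{unlocked matrix} $Z'$ consists of
\begin{itemize}
\item the padding;
\item the features $Q_i\cup Q_{i+1}$ and $Q_i\cup a_i$, for $1\le i\le L$;
\item two copies of $\{u\}$ for each $u\in Q_1\cup\dots\cup Q_L$;
\item two copies of $Q_{L+1}$ and two copies of $B$.
\end{itemize}

For a triple $Q$ and a set $Y$ disjoint from it, comparing entries gives
\[
J(Q)+\sum_{u\in Q}J(\{u\}\cup Y)=J(Q\cup Y)+\sum_{u\in Q}J(\{u\})+2J(Y).
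\]
Sum this identity over $Q=Q_i$, $Y\in\{Q_{i+1},a_i\}$ and $i\le L$. The terms $2J(Q_i)$ with $2\le i\le L$ cancel, and $2\sum_iJ(a_i)=2S(B)$. We obtain
\begin{equation}\label{eq:unlock}
S':=S(Z')=S^*+2J(Q_1).
\end{equation}

\subsection{Three Trades}\label{sec:trades}

\paragraph{Trade 1.} Let $Y_1,Y_2,Y_3$ be disjoint sets of size $t=\lfloor(s-1)/3\rfloor\ge s/6$, and set
\[
A_0=\{Y_1\cup Y_2\cup Y_3,\ Y_1,\ Y_2,\ Y_3\},\qquad
B_0=\{Y_1\cup Y_2,\ Y_2\cup Y_3,\ Y_1\cup Y_3\}.
\]
Both similarity matrices equal $2$ within each $Y_i$ and $1$ between different ones. This trade yields the term $sK$.

\paragraph{Trade 2.} Let $k\ge1$ be the largest power of two with $2k+1\le s$ and $6k\le q$, so that $k\ge r/12$. Write $4k=2^d$. The objects are the $v=4k-1$ nonzero vectors of $\mathbb F_2^d$, and $A_0$ consists of the $v$ sets $\{x:\langle x,y\rangle=1\}$ with $y\ne0$. This is the classical Sylvester--Hadamard design. Each set has $2k$ objects, each object lies in $2k$ sets, and each pair of objects lies in $k$ sets. Thus $S(A_0)=k\one\one^T+kI_v$. Let $B_0$ consist of $k$ copies of the whole set and $k$ copies of each singleton. This trade yields the term $rK\log p$.

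\paragraph{Trade 3.} Interchange $A_0$ and $B_0$ in Trade 1. On the triple tree, let $Y_1\cup Y_2\cup Y_3$ be a union of $t$ clades, each with one object in each $Y_i$. This trade yields the term $sK\log p$.

\subsection{An Example for Every EFPF}\label{sec:wire}

Take distinct objects $o$, $u_1,\dots,u_{L+1}$, and $y_{ij},z_{ij}$ for $i\le L$ and $j\in\{1,2\}$. Pad $u_1$. The \emph{chain matrix} $Z^*$ consists of the padding, $q$ copies of $\{o\}$, and the features
\begin{equation}\label{eq:wire}
\{u_i,y_{ij},z_{ij}\},\qquad\{y_{ij},u_{i+1}\},\qquad\{z_{ij},u_{i+1}\}
\qquad(1\le i\le L,\ j=1,2).
\end{equation}
Interchanging $u_i$ and $u_{i+1}$ in the three features indexed by $(i,j)$ adds $J(\{u_i\})-J(\{u_{i+1}\})$ to $S$. For $\sigma\in\{1,2\}^L$, form $Z_\sigma$ by making this interchange at every $(i,\sigma_i)$ and replacing one copy of $\{o\}$ by $\{u_{L+1}\}$. These $2^L$ multisets are distinct. All have the same feature sizes as $Z^*$, and all have similarity matrix
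\begin{equation}\label{eq:wire2}
S'=S^*+J(\{u_1\})-J(\{o\}).
\end{equation}

\section{Conclusion and Discussion}\label{sec:disc}

Under \eqref{eq:reg} we have found the threshold of the IBP mixture and of the worst admissible pIBP mixture. For fixed $s$ and $q$, the gap between $K\log p$ and the $O(\log p)$ observations needed by rounding has two sources. A factor $\log p$ is due to the Gamma hyperprior, and for the IBP it disappears when $\alpha=1$. The remaining requirement of order $K$ holds for every EFPF, because such a prior rewards a similarity matrix for having many factorizations. Building sparsity into the law of the feature sizes cannot remove it.

These are worst-case statements, and typical sparse matrices may need far fewer observations. We have not determined the constants, treated unknown variances, or covered the range where $K/q$ is smaller than every power of $p$. The best threshold among EFPF priors is also open when $s$ or $q$ grows.

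\begin{thebibliography}{99}

\bibitem[Bickel and Levina(2008)]{bl}
Bickel, P.~J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics}, 36:2577--2604.

\bibitem[Broderick et~al.(2013)]{bpj}
Broderick, T., Pitman, J., and Jordan, M.~I. (2013). Feature allocations, probability functions, and paintboxes. \emph{Bayesian Analysis}, 8:801--836.

\bibitem[Castillo(2008)]{castillo}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2:1281--1299.

\bibitem[Chen et~al.(2016)]{cgz}
Chen, M., Gao, C., and Zhao, H. (2016). Posterior contraction rates of the phylogenetic Indian buffet processes. \emph{Bayesian Analysis}, 11:477--497.

\bibitem[Griffiths and Ghahramani(2011)]{gg}
Griffiths, T.~L. and Ghahramani, Z. (2011). The Indian buffet process: an introduction and review. \emph{Journal of Machine Learning Research}, 12:1185--1224.

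\bibitem[Gu et~al.(2026)]{gu}
Gu, Y., Huang, C., and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

\bibitem[Heaukulani and Roy(2020)]{hr}
Heaukulani, C. and Roy, D.~M. (2020). Gibbs-type Indian buffet processes. \emph{Bayesian Analysis}, 15:683--710.

\bibitem[Hedayat(1990)]{hedayat}
Hedayat, A.~S. (1990). The theory of trade-off for $t$-designs. In \emph{Coding Theory and Design Theory, Part II}. Springer.

\bibitem[Li et~al.(2019)]{li}
Li, T., Zhou, T., Tsui, K.-W., Wei, L., and Ji, Y. (2019). Posterior contraction rate of sparse latent feature models with application to proteomics. arXiv:1909.09261.

\bibitem[Miller and Harrison(2014)]{mh}
Miller, J.~W. and Harrison, M.~T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{Journal of Machine Learning Research}, 15:3333--3370.

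\bibitem[Miller et~al.(2008)]{mgj}
Miller, K.~T., Griffiths, T.~L., and Jordan, M.~I. (2008). The phylogenetic Indian buffet process: a non-exchangeable nonparametric prior for latent features. In \emph{Uncertainty in Artificial Intelligence}. arXiv:1206.3279.

\bibitem[Ohn and Kim(2022)]{ohn}
Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. \emph{Bayesian Analysis}, 17:491--514.

\bibitem[Pati et~al.(2014)]{pati}
Pati, D., Bhattacharya, A., Pillai, N.~S., and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. \emph{Annals of Statistics}, 42:1102--1130.

\bibitem[Slawski et~al.(2013)]{slawski}
Slawski, M., Hein, M., and Lutsik, P. (2013). Matrix factorization with binary components. In \emph{Advances in Neural Information Processing Systems}. arXiv:1401.6024.

\bibitem[Suzuki et~al.(2018)]{suzuki}
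Suzuki, R., Takahashi, S., Petladwala, M., and Kohmoto, S. (2018). Solving non-identifiable latent feature models. arXiv:1809.03776.

\bibitem[Vershynin(2012)]{vershynin}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

\end{thebibliography}

\clearpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, \eqref{eq:reg} holds and $p$ is sufficiently large.

\subsection{Estimates for the pIBP Weights}

Define $\Phi(Z)=\prod_{a\in Z}(|a|-1)!$. The mass bound in part (i) below is Lemma 1 of \citet{li}; it comes out of the same computation as part (ii).

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(i)] On any admissible tree, $\lambda(a)\ge p^{-2|a|}$. Hence the mixture satisfies $\Pi(Z^*)\ge e^{-CsK\log p}$ for all $Z^*\in\cZ$.
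\item[(ii)] For any admissible tree there are a set $R$ of at least $p/2$ objects and numbers $\eta_j\in[\eta_0,1]$ with the following property. If all features of $Z$ lie in $R$ and $\one^TS\one\le2sp$, then
\[
\log\lambda(Z)=\log\Phi(Z)+\sum_jS_{jj}\log(\eta_j/\ell)+O(s).
\]
\item[(iii)] On the triple tree, suppose that $a$ has $m\le s+2$ objects, avoids the leftover objects, and contains exactly $w$ whole clades. Then
\[
\log\lambda(a)=-(m-2w)\log(p/s)+O(s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Merge the two edges at every nonroot vertex that has only one child. This preserves $P_\gamma$, $\ell$ and admissibility. Let $\eta_j$ be the length of the edge at leaf $j$. For $|a|=m$, the probability that the marked edges are exactly the leaf edges of $a$ is $e^{-\gamma\ell}\prod_{j\in a}(e^{\gamma\eta_j}-1)$. Let $\lambda_0(a)\le\lambda(a)$ be its integral against $d\gamma/(e^\gamma-1)$. From $x\le e^x-1\le xe^x$ we get
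\begin{equation}\label{eq:lam0}
\frac{(m-1)!}{(\ell+1)^m}\prod_{j\in a}\eta_j\ \le\ \lambda_0(a)\ \le\ \frac{(m-1)!}{(\ell-m)^m}\prod_{j\in a}\eta_j,
\end{equation}
where the upper bound requires $m<\ell$. The lower bound and \eqref{eq:pmf} give (i).

For (ii), consider each nonroot internal vertex whose children are all leaves, and reserve one of its children. Each such vertex has at least two children, so the set $R$ of unreserved leaves has size at least $p/2$. Every edge that is not a leaf edge has a reserved leaf below it. Hence $\lambda(a)=\lambda_0(a)$ for $a\subseteq R$. Since $\sum_{a\in Z}|a|^2=\one^TS\one\le2sp$, all feature sizes are $o(p)$. As $\ell\ge\eta_0p$, replacing either denominator in \eqref{eq:lam0} by $\ell^m$ changes the logarithm by $O(m^2/p)$. These errors sum to $O(s)$.

For (iii), put $y=e^{\gamma/2}-1$ and $m'=m-2w$. A whole clade belongs to the feature if its stem is marked, or if its stem is unmarked and its three leaf edges are marked. Therefore
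\[
P_\gamma(a)=e^{-\gamma\ell}\,y^{m-3w}\,(ye^{3\gamma/2}+y^3)^w .
\]
This lies between $e^{-\gamma\ell}(\gamma/2)^{m'}$ and $e^{-\gamma(\ell-m)}\gamma^{m'}$. Integration gives
\[
(m'-1)!\,(2\ell+2)^{-m'}\le\lambda(a)\le(m'-1)!\,(\ell-m)^{-m'} .
\]
Finally, $\ell\asymp p$, and $\log(m'-1)!=m'\log s+O(s)$ for $1\le m'\le s+2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

We begin with a rule that forces features. It extends the familiar use of objects with a single feature \citep{slawski,gu}.

\begin{lemma}\label{lem:peel}
Suppose that the features of $Z$ containing $u$ are exactly $\{u\}\cup Y_1,\dots,\{u\}\cup Y_d$, each once. Suppose that the $Y_i$ are nonempty and omit $u$, and that no feature of $Z$ meets two of them. Then every $W$ with $S(W)=S(Z)$ contains these $d$ features.
\end{lemma}

\begin{proof}
Since $S_{uu}=d$, exactly $d$ features of $W$ contain $u$. Row $u$ of $S$ has support $\{u\}\cup\bigcup_iY_i$, and $S$ vanishes between different $Y_i$. So each of these features lies in some $\{u\}\cup Y_i$, and together they cover all the $Y_i$. There is thus exactly one for each $i$, and it is the whole of $\{u\}\cup Y_i$.
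\end{proof}

After applying Lemma~\ref{lem:peel}, we may delete the forced features from both $Z$ and $W$ and apply it again. We call this \emph{peeling} $u$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
For (a) we lock Trade 1 or Trade 2, and for (b) we lock Trade 3. In each case take $b=\lfloor K/(12|A_0|)\rfloor$. Since $|A_0|\le q=o(K)$, we have $b\ge2$ and $K/24\le L\le K/12$. For (c) we use the chain matrix with $L=\lfloor K/12\rfloor$.

\medskip\noindent\textbf{Step 1 (Membership in $\cZ$).}
In all three trades, the features of $A_0$ have size at most $s-1$, and each object lies in at most $q/3$ of them. So the features in \eqref{eq:lock} have size at most $s$, and each object of $A$ lies in at most $q$ of them. Objects of $Q_1$ have $q$ features, and the other new objects have at most five. There are $6L+3(q-2)\le K$ features, all distinct.

The copies of the trade use at most $sK/36\le p/36$ objects. The triples and the padding use at most $3L+3q\le p/12$ more. In case (a) we place all these objects in the set $R$ of Lemma~\ref{lem:weights}(ii). In case (b) we place the copies as prescribed in Trade 3, and give every other object of the construction a separate unused clade.

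The chain matrix has $6L+2q-2\le K$ features, of size at most three, on $5L+q\le p$ objects. No object has more than $\max(6,q)=q$ features.

\medskip\noindent\textbf{Step 2 (Identifiability).}
In either construction, first peel the new objects of the padding, each of which has one feature.

For the locked matrix, peel the objects of $Q_1,Q_2,\dots,Q_L$ in this order. When $u\in Q_i$ is reached, its remaining features are $\{u\}\cup Q_{i+1}$ and $\{u\}\cup a_i$. A feature meeting both $Q_{i+1}$ and the objects of $A$ must have the form $\{u'\}\cup a_{i+1}$, and this misses $a_i$. So Lemma~\ref{lem:peel} applies at every stage.

For the chain matrix, row $o$ of $S^*$ forces $q$ copies of $\{o\}$. For $i=1,\dots,L$, peel $u_i$ with $Y_j=\{y_{ij},z_{ij}\}$. Then peel the four objects $y_{ij},z_{ij}$, each of which has one feature left.

In both cases all features of $Z^*$ are forced, and the residual similarity matrix is zero. Thus $Z^*$ is identifiable and $\Pi(S=S^*)=\Pi(Z^*)$.

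\medskip\noindent\textbf{Step 3 (Closeness).}
Suppose that $\Sigma'=\Sigma^*+\kappa ww^T$ for a scalar $\kappa$ and a vector $w$, and that $\beta=\kappa w^T(\Sigma^*)^{-1}w\ge-1/4$. Whitening reduces $\chi$ to the integral for $N(0,1)$ and $N(0,1+\beta)$, so
\begin{equation}\label{eq:chi}
\chi=\frac{1+\beta}{\sqrt{1+2\beta}}=\Bigl(1+\frac{\beta^2}{1+2\beta}\Bigr)^{1/2}\le e^{\beta^2}.
\end{equation}
Let $\Sigma_0$ be $I_p$ plus the similarity matrix of the padding. Then $(\Sigma^*)^{-1}\preceq\Sigma_0^{-1}$. Different padded objects lie in different diagonal blocks of $\Sigma_0$. For a padded $u$, the Schur complement formula gives
\[
(\Sigma_0^{-1})_{uu}=\{(q-1)-(q-2)/2\}^{-1}=2/q .
\]
Thus $0\le\beta\le12/q$ for the change \eqref{eq:unlock}. For \eqref{eq:wire2}, coordinate $o$ is independent of the others under both laws. Hence $\chi$ is a product of two factors \eqref{eq:chi}, one with $0\le\beta\le2/q$ and one with $\beta=-1/(q+1)$. In all cases $\chi\le e^{144/q^2}$.

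\medskip\noindent\textbf{Step 4 (Case (c)).}
Each $Z_\sigma$ has the same feature sizes as $Z^*$. The product $\prod_a\nu_a!$ is $(q-1)!$ for $Z_\sigma$ and $q!$ for $Z^*$. By \eqref{eq:efpf}, $\Pi(Z_\sigma)\ge\Pi(Z^*)$. Hence $\Pi(S=S')\ge2^L\Pi(Z^*)$, which proves (c).

\medskip\noindent\textbf{Step 5 (Prior Odds for a Locked Trade).}
Let $\Lambda=\log\{\Pi(Z')/\Pi(Z^*)\}$. It remains to show that $\Lambda\ge cG$. Put $M=L+|B|$, and let $\nu$ be the largest multiplicity in $B$. Then $|Z'|-|Z^*|=2M+2$, so
\[
|Z'|!/|Z^*|!\ge(2M+2)!\ge(2M/e)^{2M+2}.
\]
For $Z'$ we have $\prod_a\nu_a!\le2^{3L+1}(2\nu)^{2|B|}\le(4\nu)^{2M}$. Since $M\ge K/24\ge2h$, formula \eqref{eq:pmf} gives
\begin{equation}\label{eq:odds}
\Lambda\ge2M\log\frac{M}{6\nu h}+\log\frac{\lambda(Z')}{\lambda(Z^*)} .
\end{equation}

\medskip\noindent\textbf{Step 6 (Case (b)).}
Here $\nu=1$, so the first term of \eqref{eq:odds} is positive. Both matrices have $O(K)$ features, each of size at most $s+2$. No feature of $Z^*$ contains a whole clade. In $Z'$ there are $2b$ features containing $t$ whole clades each, and the rest contain none. By \eqref{eq:unlock}, the sum of the feature sizes is larger by $6$ in $Z'$. Lemma~\ref{lem:weights}(iii) and $p/s\ge p^\delta$ yield
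\[
\Lambda\ge(4tb-6)\log(p/s)-CsK\ge csK\log p .
\]

\medskip\noindent\textbf{Step 7 (Case (a)).}
We have $\one^TS'\one=\one^TS^*\one+18\le s^2K+18\le2sp$. So Lemma~\ref{lem:weights}(ii) applies to both matrices. Their diagonals agree except for an increase of $2$ at each object of $Q_1$, which contributes $O(\log p)$. With $m_i=|a_i|$,
\[
\frac{\Phi(Z')}{\Phi(Z^*)}
=4\,\frac{\Phi(B)^2}{\Phi(A)^2}\prod_{i=1}^L\frac{5!}{(3!)^3}\cdot\frac{(m_i+2)!\,\{(m_i-1)!\}^2}{(m_i!)^3}
\ \ge\ 2^{-L}\,\frac{\Phi(B)^2}{\Phi(A)^2}.
\]
Since $L\le M$, inequality \eqref{eq:odds} becomes
\begin{equation}\label{eq:odds2}
\Lambda\ge2M\log\frac{M}{12\nu h}+2b\log\frac{\Phi(B_0)}{\Phi(A_0)}-C(s+\log p).
\end{equation}

If $s\ge r\log p$, use Trade 1. Then $\nu=1$, and the first term of \eqref{eq:odds2} is at least $cK\log p$. By Stirling's formula,
\[
\log\frac{\Phi(B_0)}{\Phi(A_0)}=\log\frac{\{(2t-1)!\}^3}{(3t-1)!\,\{(t-1)!\}^3}
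=t\log\frac{64}{27}+O(\log2t)\ge\frac t2-C .
\]
As $b\asymp K$ and $t\ge s/6$, we obtain $\Lambda\ge csK\ge cG/2$.

If $s<r\log p$, use Trade 2. Then $L=bv$, $\nu=k$ and $M\ge kL$. Stirling's formula gives
\[
\log\frac{\Phi(B_0)}{\Phi(A_0)}=k\log(v-1)!-v\log(2k-1)!=-kv\log k+O(kv).
\]
Therefore
\[
\Lambda\ge2kL\log\frac{L}{Ckh}-C(s+\log p).
\]
Now $L/k\ge K/(4q)\ge p^\delta/4$, $h\le2+\log p$ and $k\ge r/12$. Hence $\Lambda\ge crK\log p\ge cG/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The following lemma is a form of the standard argument that a set with very small prior mass has small posterior mass; see \citet{castillo} for its use in lower bounds.

\begin{lemma}\label{lem:compare}
If $\Pi(S=S')>0$, then every set $U$ of feature matrices satisfies
\[
E_{Z^*}\Pi(U\mid X)\le\Bigl\{\chi(S^*,S')^n\,\frac{\Pi(U)}{\Pi(S=S')}\Bigr\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $F_S=\prod_if_S(x_i)$. Keeping only $S'$ in the denominator of Bayes' formula gives
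\[
\Pi(U\mid X)\le\frac1{\Pi(S=S')}\cdot\frac{\sum_{Z\in U}\Pi(Z)F_{S(Z)}}{F_{S^*}}\cdot\frac{F_{S^*}}{F_{S'}} .
\]
The last two factors have expectations $\Pi(U)$ and $\chi^n$. Now use $\Pi(U\mid X)\le\Pi(U\mid X)^{1/2}$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The claim is trivial if $\Pi(S=S^*)=0$. Otherwise, Lemmas~\ref{lem:key} and~\ref{lem:compare} give
\[
E_{Z^*}\Pi(S=S^*\mid X)\le\exp\{(Cn/q^2-cG)/2\}.
\]
This tends to zero when $n/(q^2G)$ is at most a sufficiently small constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $Z^*\in\cZ$; all bounds below are uniform in $Z^*$. Put $\mu=p^{\delta/10}$ and $\tau=\lceil s\mu^3\rceil$. By \eqref{eq:reg},
\begin{equation}\label{eq:tau}
\tau q\log p=o(sK),\qquad \tau=o(p).
\end{equation}
Define the event
\[
\cE=\Bigl\{\max_{j,l}|\hat\Sigma_{jl}-\Sigma^*_{jl}|\le\mu^{-3}\Bigr\}.
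\]
Let $\cN$ be the set of $Z$ for which $S$ and $S^*$ agree after the rows and columns of some $2\tau$ objects are deleted. We show that matrices outside $\cN$ are easy to reject, and then bound the prior mass of $\cN$.

We need one concentration inequality. Let $D$ be symmetric and supported on $V\times V$, with $\|D\|\le1$. Write $\Sigma_V$ for the principal submatrix on $V$. Then, for $x>0$,
\begin{equation}\label{eq:bern}
P_Z\bigl(|\tr D(\hat\Sigma-\Sigma)|\ge x\bigr)\le
2\exp\Bigl\{-\frac{cnx}{\|\Sigma_V\|}\min\Bigl(1,\frac{x}{\tr\Sigma_V}\Bigr)\Bigr\}.
\end{equation}
Indeed, $n\tr D\hat\Sigma$ is a sum of independent $\chi^2_n$ variables weighted by the eigenvalues of $\Omega=\Sigma_V^{1/2}D_V\Sigma_V^{1/2}$. Bernstein's inequality \citep[Proposition 5.16]{vershynin} bounds the probability by $2\exp\{-cn\min(x^2/\|\Omega\|_F^2,\,x/\|\Omega\|)\}$. It remains to note that $\|\Omega\|\le\|\Sigma_V\|$ and $\|\Omega\|_F^2\le\|\Sigma_V\|_F^2\le\|\Sigma_V\|\tr\Sigma_V$. The choice $D=D^{jl}:=(e_je_l^T+e_le_j^T)/2$ picks out the entry $(j,l)$.

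\begin{lemma}\label{lem:test}
The following bounds hold, with no sparsity assumption on $Z$.
\begin{enumerate}
\item[(i)] If $n\ge q^2K$, then $P_{Z^*}(\cE^c)\to0$.
\item[(ii)] If $S(Z)\ne S^*$, then $P_Z(\cE)\le2e^{-cn/q^2}$.
\item[(iii)] If $Z\notin\cN$, then $P_Z(\cE)\le2e^{-cn(\log p)/q^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Sigma^*_{jj}\le q+1$, inequality \eqref{eq:bern} gives $P_{Z^*}(\cE^c)\le2p^2\exp(-cn\mu^{-6}/q^2)$. This tends to zero because $K\ge\mu^{10}$.

(ii) Let $\Delta=S-S^*$, an integer matrix. If $\Delta_{jj}\ne0$, then $\Sigma_{jj}\le(q+2)|\Delta_{jj}|$. On $\cE$ we then have
\[
|\hat\Sigma_{jj}-\Sigma_{jj}|\ge|\Delta_{jj}|/2\ge\Sigma_{jj}/(2q+4),
\]
and \eqref{eq:bern} with $V=\{j\}$ gives the claim. If the diagonal of $\Delta$ vanishes, choose $\Delta_{jl}\ne0$. Apply \eqref{eq:bern} with $V=\{j,l\}$, $x=1/2$ and $\|\Sigma_V\|\le\tr\Sigma_V\le2q+2$.

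(iii) Since $Z\notin\cN$, we can greedily choose $\tau$ disjoint sets $\{j_i,l_i\}$ with $\Delta_{j_il_i}\ne0$, allowing $j_i=l_i$. Let $V$ be their union. The row sums of $S^*$ are at most $qs$. Hence, on $\cE$,
\[
\|\hat\Sigma_V\|\le1+qs+2\tau\mu^{-3}\le2qs,\qquad\max_j\hat\Sigma_{jj}\le2q .
\]

Suppose first that $\|\Sigma_V\|>\mu qs$, or that $\Sigma_{jj}>\mu q$ for some $j\in V$. Then there is a nonrandom $w\ne0$ such that $w^T\hat\Sigma w\le(2/\mu)w^T\Sigma w$ on $\cE$. Chernoff's bound gives
\[
P_Z(\cE)\le P(\chi^2_n\le2n/\mu)\le(2e/\mu)^{n/2}\le e^{-cn\log p}.
\]

Otherwise, $\|\Sigma_V\|\le\mu qs$ and $\tr\Sigma_V\le2\tau\mu q$. Take $D=\sum_i\sgn(\Delta_{j_il_i})D^{j_il_i}$. Then $\|D\|\le1$ and $\tr D\Delta\ge\tau$. On $\cE$ we have $|\tr D(\hat\Sigma-\Sigma^*)|\le\tau/2$, so $|\tr D(\hat\Sigma-\Sigma)|\ge\tau/2$. By \eqref{eq:bern},
\[
P_Z(\cE)\le2\exp\{-cn\tau/(\mu^2q^2s)\}\le2e^{-cn\mu/q^2}.
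\]
This suffices because $\mu\ge\log p$.
\end{proof}

\begin{lemma}\label{lem:near}
For the IBP mixture, $\Pi(\cN)\le e^{CK(s+r\log p)}\,\Pi(Z^*)$. For the IBP with $\alpha=1$ and fixed $s,q$, we have $\Pi(\cN)\le e^{CK}\Pi(Z^*)$ and $\Pi(Z^*)\ge e^{-CK\log p}$, where $C$ may depend on $s$ and $q$.
\end{lemma}

\begin{proof}
Fix a set of $2\tau$ deleted objects, and let $p'=p-2\tau\ge p/2$. Let $Z^\circ$ and $S^\circ$ be the restrictions of $Z^*$ and $S^*$ to the remaining objects. Put $N=\tr S^*\le sK$ and $N^\circ=\tr S^\circ$, so that $N-2\tau q\le N^\circ\le N$.

Restricting an IBP to $p'$ objects and discarding empty features gives an IBP with the same $\alpha$. The same therefore holds for the mixture. So it suffices to bound the prior mass, on $p'$ objects, of all $W$ with $S(W)=S^\circ$, and then to sum over at most $p^{2\tau}$ deleted sets. Write $\lambda_p$ and $\lambda_{p'}$ for the two weight functions.

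\medskip\noindent\textbf{Step 1 (Weight of One Factorization).}
The feature sizes $m_i$ of $W$ satisfy $\sum_im_i=N^\circ$ and $\sum_im_i^2=\one^TS^\circ\one\le sN^\circ$. Jensen's inequality, with weights $m_i/N^\circ$, gives $\sum_im_i\log m_i\le N^\circ\log s$; this is trivial if $N^\circ=0$. Since $\binom{p'}m\ge(p'/m)^m$,
\[
\lambda_{p'}(W)\le\prod_i(m_i/p')^{m_i}\le(s/p')^{N^\circ}\le2^{sK}p^{2\tau q}(s/p)^N .
\]
A feature of $Z^*$ of size $m\le s$ has weight at least $m^{-1}\{m/(ep)\}^m\ge e^{-3s}(s/p)^m$. Hence $\lambda_p(Z^*)\ge e^{-3sK}(s/p)^N$. By \eqref{eq:tau},
\begin{equation}\label{eq:onefact}
p^{2\tau}\lambda_{p'}(W)\le e^{CsK}\lambda_p(Z^*).
\end{equation}

\medskip\noindent\textbf{Step 2 (The Mixture).}
The multinomial coefficient in \eqref{eq:pmf} counts the distinct column orders. We may therefore sum over matrices $W$ with ordered columns, each of mass at most $\lambda_{p'}(W)$. Such a matrix has at most $N^\circ\le p$ columns. Append zero columns so that it has exactly $p$.

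Choose a set $T$ of at most $K$ rows that form a basis of the row space of $Z^\circ$. For every vector $w$ we have $\|W^Tw\|^2=w^TS^\circ w=\|(Z^\circ)^Tw\|^2$. So the rows of $W$ satisfy the same linear relations as those of $Z^\circ$, and $W$ is determined by its rows in $T$. Row $j$ has $S^\circ_{jj}$ ones, and
\[
\sum_{j\in T}S^\circ_{jj}\le\min(qK,N)\le rK .
\]
There are thus at most $p^{rK}$ matrices $W$. Combining this with \eqref{eq:onefact} and $\Pi(Z^*)\ge h^{-K-1}\lambda_p(Z^*)$ gives
\[
\Pi(\cN)\le p^{rK}e^{CsK}h^{K+1}\,\Pi(Z^*),
\]
which proves the first claim.

\medskip\noindent\textbf{Step 3 (Fixed Mass Parameter).}
For $\alpha=1$, a multiset $W$ has mass at most $\lambda_{p'}(W)$. Multiplicities in $Z^*$ are at most $q$, so $\Pi(Z^*)\ge e^{-h}q^{-K}\lambda_p(Z^*)$. By Lemma~\ref{lem:weights}(i) this is at least $e^{-CK\log p}$.

Every feature of $W$ is contained in the support of a row of $S^\circ$. There are at most $sK$ nonzero rows, each with support of size at most $qs$, and multiplicities in $W$ are at most $q$. So there are at most $(q+1)^{sK2^{qs}}\le e^{CK}$ multisets $W$. Now use \eqref{eq:onefact} and $h=O(K)$.
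\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
As in the testing bound of \citet{cgz}, keep only $Z^*$ in the denominator of Bayes' formula. This gives
\[
E_{Z^*}\Pi(S\ne S^*\mid X)\le P_{Z^*}(\cE^c)+\sum_{Z:\,S(Z)\ne S^*}\frac{\Pi(Z)}{\Pi(Z^*)}\,P_Z(\cE).
\]
In all three cases $\Pi(Z^*)\ge e^{-CsK\log p}$. Splitting the sum at $\cN$ and applying Lemma~\ref{lem:test}, we get
\[
E_{Z^*}\Pi(S\ne S^*\mid X)\le o(1)+2\exp\{(CsK-cn/q^2)\log p\}+2e^{-cn/q^2}\,\frac{\Pi(\cN)}{\Pi(Z^*)} .
\]
The second term tends to zero because $n$ exceeds a large multiple of $q^2sK$ in each case. The third tends to zero by Lemma~\ref{lem:near} in cases (a) and (c), and by $\Pi(\cN)\le1$ in case (b).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Condition \eqref{eq:reg} holds with $\delta=1/2$. The threshold follows from case (a) of Theorem~\ref{thm:lower} and case (b) of Theorem~\ref{thm:upper}.

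Take $Z^*$ and $S'$ from Lemma~\ref{lem:key}(a), so that $\Pi(S=S')\ge e^{c_1K\log p}\,\Pi(Z^*)$ for some $c_1>0$. Put $\theta=c_1/32$, and let $U$ be the set of $Z$ that lack at most $\theta K$ features of $Z^*$.

The features of $Z^*$ are distinct. For $F\subseteq Z^*$, the Poisson description of the prior gives
\[
\Pi(F\subseteq Z)\le E(\alpha^{|F|})\,\lambda(F)=|F|!\,\lambda(F).
\]
If $F$ omits at most $\theta K$ features, Lemma~\ref{lem:weights}(i) gives $\lambda(F)\le p^{8\theta K}\lambda(Z^*)$. Summing over at most $2^K$ sets $F$ and using \eqref{eq:pmf},
\[
\Pi(U)\le2^Kh^{K+1}p^{8\theta K}\,\Pi(Z^*)\le e^{(c_1/2)K\log p}\,\Pi(Z^*).
\]
By Lemma~\ref{lem:compare}, $E_{Z^*}\Pi(U\mid X)\le\exp\{Cn-(c_1/4)K\log p\}$. This tends to zero for $n\le cp\log p$ when $c$ is small enough. Taking also $c\le\theta/5$, every $Z\notin U$ lacks at least $cp$ features of $Z^*$.
\end{proof}

\end{document}
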